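# Cooperation under Uncertainty: A Correlation-Free Folk Theorem for Noisy Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-determinant (ZD) strategies survive observation errors. They need to know how often each player errs, but not how the two players' errors are correlated. Noise, however, keeps the payoffs they can pin away from mutual cooperation, and the known exact equilibria that approach mutual cooperation at fixed noise rely on the joint distribution of the errors. In this paper we show that this knowledge is unnecessary. We consider any finite two-player discounted repeated game in which each player sees a random permutation of the opponent's action. The permutations are independent across periods and of the actions, and each player's confusion matrix is known, positive and invertible. For every interior feasible payoff above the pure minmax levels, and every discount factor close to one, we construct one pair of finite automata that attains this payoff and is an exact Nash equilibrium for *all* joint distributions of the errors at once. No communication channel or public randomization is used. In the noisy prisoner's dilemma, patient players can thus cooperate almost all the time, at every error rate that preserves the dilemma, without knowing the correlation.

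## I. Introduction

Reciprocity requires a player to respond to what the partner did, and in most relationships this is seen only with error. Press and Dyson [1] found that a player of the iterated prisoner's dilemma can impose a linear relation on the two payoffs. Hao, Rong and Zhou [2] carried these zero-determinant (ZD) strategies over to private observation errors. In their model neither player errs with probability $\tau$, a given player errs alone with probability $\varepsilon$, and both err with probability $r$. These numbers enter their equations only through the individual error rate $\mu=\varepsilon+r$. Payoff control is therefore blind to the correlation between the errors.

ZD strategies have since been characterized in considerable generality [3,4], and the price of noise is known. With expected stage payoffs $T_E>R_E>P_E>S_E$, a memory-one pinning strategy can fix the opponent's payoff $s$ only in the range [2,3]

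$$P_E+\frac{\mu(P_E-S_E)}{1-2\mu}\le s\le R_E-\frac{\mu(T_E-R_E)}{1-2\mu}. \tag{1}$$

In the high-noise example of [2], $\mu=0.14$ and the range is about $[0.31,0.69]$, while mutual cooperation pays $0.79$. For the same realized payoffs the range is empty once $\mu>0.212$, although the dilemma persists up to $\mu=1/3$. Hao, Rong and Zhou closed by asking how noisy play can be led to mutual cooperation, and whether ZD strategies offer a way into the equilibrium theory of private monitoring.

Correlation is a central difficulty of that theory [5]. Belief-free equilibria [6,7], which include pairs of pinning strategies, depend only on marginal error rates, but in most games they give no folk theorem even as the noise vanishes [8]. Hörner and Olszewski [9] proved the folk theorem for vanishing noise. At fixed noise, Matsushima [10] reached efficiency by reviewing the opponent over long blocks. His method needs a form of conditional independence (see also [11]), because otherwise the reviewed player can guess her score and defect when it is safe. Fong, Gossner, Hörner and Sannikov [12] allowed restricted correlation. Sugaya [13] proved the two-player folk theorem for generic monitoring with enough signals, with equilibria built for a given joint distribution. Other work treats the learning of an unknown state [14], or relaxes exact equilibrium to approximate equilibrium [15,16].

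We prove that exact equilibrium, a folk theorem at fixed noise and the correlation-blindness of ZD strategies can be had together. The result covers all finite two-player games with permutation errors of known, positive and invertible marginals, and all interior payoffs above the pure minmax levels. It does not contain Sugaya's theorem, whose signals are more general. What is new, to our knowledge, is the order of the quantifiers: *one* strategy pair is an equilibrium for *every* correlation, even a perfect or time-varying one.

The main idea is that a player audits the opponent in a few secret periods in which he himself plays uniformly at random. His action then works as a one-time pad [17], so the opponent's signal says nothing about his own, whatever the correlation. Several other ingredients are borrowed. The two-state block structure comes from [7,9], and the multiplicative tests from [18]. Checking reports of actions by secret random monitoring appears, with cheap talk, in [19,20], and testing with one's own random action appears in [21]. Commitment through noise goes back to Crépeau [22], and our detection statistic is of Shiryaev–Roberts type [23].

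## II. Noisy Repeated Game

There are two players. When player $i$ (she) is fixed, her opponent is $j$ (he). The action sets $A_i$ are finite, with at least two elements. In period $t$, player $i$ observes only her own action and the signal

$$\omega_i^t=\Phi_i^t(a_j^t),$$

where $\Phi_i^t$ is a random permutation of $A_j$. The pairs $(\Phi_1^t,\Phi_2^t)$ are independent across periods and independent of the players' randomizations. The *confusion matrices*

$$Q_i(a,\omega)=\Pr[\Phi_i^t(a)=\omega]$$

are fixed and known. They are doubly stochastic, and every doubly stochastic matrix arises in this way.

A *coupling* is any sequence of joint laws of $(\Phi_1^t,\Phi_2^t)$ with these confusion matrices. In the model of [2], each permutation swaps $C$ and $D$ with probability $\mu$, and a coupling is a choice of $r\in[0,\mu]$ for each period.

The expected stage payoffs $f_i(a_i,a_j)$ are arbitrary. If they come from realized payoffs $u_i(a_i,\omega_i)$, as in [2], they do not depend on the coupling. Player $i$ maximizes $(1-\delta)\,\mathbb E\sum_t\delta^{t-1}f_i(a^t)$. Her pure minmax level is $p_i=\min_{a_j}\max_{a_i}f_i(a_i,a_j)$.

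**Theorem.** *Let $Q_1$ and $Q_2$ be invertible with positive entries. Let $v$ be an interior point of the convex hull of the stage payoff vectors, with $v_i>p_i$ for both players. There is $\delta_0<1$ such that, for every $\delta\in[\delta_0,1)$, some pair of randomizing finite automata is a Nash equilibrium with payoff $v$ under every coupling.*

Deviations are unrestricted, and the deviator may know the coupling. All signals have positive probability, so each player's strategy is also optimal after every private history in which she has not herself deviated.

**Corollary.** *In the model of [2], let $0<\mu<1/2$, $T_E>R_E>P_E>S_E$ and $2R_E>T_E+S_E$. For every $\xi>0$ and all $\delta$ close to one, one strategy pair is a Nash equilibrium for all $(\tau,\varepsilon,r)$ with $\varepsilon+r=\mu$, and has expected discounted frequency of mutual cooperation at least $1-\xi$.*

Indeed, $p_i=P_E$, and the theorem applies to $v=(R_E-x,R_E-x)$ for small $x>0$. Mutual cooperation uniquely maximizes the total payoff, so its frequency tends to one as $x\to0$.

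Sections III–VII prove the theorem. We rescale payoffs to lie in $[0,1]$, and write $q$ for the smallest entry of $Q_1$ and $Q_2$.

## III. ZD Strategies over Blocks

A pinning strategy adjusts its next move so as to cancel the opponent's current gain. We make this adjustment once per block of $H$ periods, and we require exact cancellation only for two designated strategies of the opponent. For $\eta>0$, put $v_i^\pm=v_i\pm\eta/2$ and $H_\delta=\sum_{t=1}^H\delta^{t-1}$.

**Lemma 1.** *Suppose there are block strategies $\sigma_i^\pm$ and, for all $\delta$ close to one, uniformly bounded functions $\Theta_i^\pm$ of $j$'s private block history, none depending on the coupling, with the following properties. Under every coupling, if $j$ uses $\sigma_j^x$ with $x\in\{+,-\}$, then*

$$\mathbb E\Big[\sum_{t=1}^H\delta^{t-1}f_i(a^t)+\Theta_i^x\Big]\le0 \tag{2}$$

*for every block strategy of $i$, with equality for both $\sigma_i^+$ and $\sigma_i^-$. Moreover, on every history,*

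$$\Theta_i^+\le-H_\delta v_i^+,\qquad \Theta_i^-\ge-H_\delta v_i^-. \tag{3}$$

*Then the conclusion of the theorem holds.*

*Proof.* Player $j$ keeps a state $x\in\{+,-\}$, initially chosen by a fair coin, and plays $\sigma_j^x$. At the end of the block he changes state with probability

$$\frac{(1-\delta)\,|\Theta_i^x+H_\delta v_i^x|}{\delta^H\eta},$$

which is at most one for $\delta$ close to one. Let $x'$ be the new state. By (3) and $(1-\delta)H_\delta+\delta^H=1$,

$$\mathbb E\Big[(1-\delta)\sum_{t=1}^H\delta^{t-1}f_i+\delta^Hv_i^{x'}\Big]=v_i^x+(1-\delta)\,\mathbb E\Big[\sum_{t=1}^H\delta^{t-1}f_i+\Theta_i^x\Big].$$

Sum this identity over blocks with the appropriate discounting. By (2), no strategy of $i$ earns more than $(v_i^++v_i^-)/2=v_i$. Any strategy that uses $\sigma_i^+$ or $\sigma_i^-$ in each block earns exactly $v_i$. ∎

We now fix the first constants. Choose $\eta>0$ such that $v+[-4\eta,4\eta]^2$ is feasible and $v_i-4\eta>p_i$. For each $z=(z_1,z_2)\in\{+,-\}^2$, choose a periodic sequence of action profiles $a^k(z)$ whose mean payoff to each player $i$ is within $\eta/2$ of $v_i\pm3\eta$, the sign being $z_j$. For a large integer $K>4/\eta$,

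$$\begin{aligned}
\sum_{k\le K}f_i(a^k(z))&\ge K(v_i+2\eta)&&\text{if }z_j=+,\\
\sum_{k\le s}f_i(a^k(z))+(K-s)p_i&\le K(v_i-2\eta)&&\text{if }z_j=-,\ 0\le s\le K.
\end{aligned}\tag{4}$$

Put $\gamma=\eta/8$ and $\theta=\eta/(8K+4)$.

Three large integers $M$, $J$ and $m$ will be chosen, in this order. We write $T=Mm$ and $n=\lceil\log m\rceil$. Asymptotic notation refers to $m\to\infty$ with the other constants fixed. It is always uniform over couplings and strategies.

## IV. Audits and Messages under Noise

Suppose that $j$ plays uniformly at random. Then $\Phi_i(a_j)$ is uniform for every value of $(\Phi_1,\Phi_2)$. Hence, under every coupling,

$$\Pr[\omega_i,\omega_j\mid a_i]=Q_j(a_i,\omega_j)/|A_j|. \tag{5}$$

In particular, the two signals are independent.

### A. Secret audits

Let $Q$ be either confusion matrix. Since $Q$ is invertible, for a small $\beta\in(0,1)$ there is a function $\rho$ with values in $[1/2,3/2]$ such that

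$$\sum_\omega Q(a',\omega)\,\rho(a,\omega)=1-\beta\,\mathbf 1[a'\ne a]. \tag{6}$$

We use the same $\beta$ for both players. The function $\rho$ is always the one that belongs to the observer.

A *play stage* consists of $M$ windows of $m$ periods. Player $j$ enters it with a *base action* $b_j$. In each window he privately picks a uniformly random *audit period*, in which he plays a uniformly random action. In all other periods he plays $b_j$.

Player $i$ may behave arbitrarily. Let $\mathcal F$ consist of both players' histories before the stage, together with $i$'s actions and signals during it.

**Lemma 2.** *Given $\mathcal F$, the audit periods of $j$ are independent, and every period is audited with probability at least $q/m$. Given also the audit periods and $j$'s unaudited signals, his audited signals are independent with laws $Q_j(a_i^t,\cdot)$.*

*Proof.* Fix the audit periods. The probability of given sequences $a_i,\omega_i,\omega_j$ is the product of $i$'s choice probabilities, which depend only on $\mathcal F$, and one signal factor per period. In an audited period this factor is (5), which proves the second assertion.

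Summing over $\omega_j$ leaves the factor $Q_i(b_j,\omega_i^t)$ in an unaudited period and $1/|A_j|$ in an audited one. So the audit periods are independent given $\mathcal F$, with weights $1/Q_i(b_j,\omega_i^t)\in[1,1/q]$. ∎

Let $c^\circ\in A_i^T$ be the sequence that $i$ really played. For any $c\in A_i^T$, let $N(c)$ be the number of periods in which $c$ differs from $c^\circ$, and put

$$Y^-(c)=\prod_{t\text{ audited}}\rho(c^t,\omega_j^t),\qquad Y^+(c)=\prod_{t\text{ audited}}\big(2-\rho(c^t,\omega_j^t)\big).$$

Let $h_w$ be the probability, given $\mathcal F$, that the audit in window $w$ falls on a period where $c$ is false. By Lemma 2 and (6), $\mathbb E[Y^\pm(c)\mid\mathcal F]=\prod_w(1\pm\beta h_w)$ and $\sum_wh_w\ge qN(c)/m$. Therefore

$$\mathbb E[Y^-(c)\mid\mathcal F]\le e^{-\beta qN(c)/m},\qquad \mathbb E[Y^+(c)\mid\mathcal F]\ge1+\beta qN(c)/m. \tag{7}$$

Both expectations equal one for $c=c^\circ$.

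### B. Suspicion

We also need a test for large departures from a base action. We make the test statistic a posterior expectation, so that the observer can be given an incentive to report its outcome.

Let $Q$ be the observer's matrix and $b$ an action of the observed player. Let $u_b$ solve

$$\sum_au_b(a)\,Q(a,\omega)=Q(b,\omega)\big(1-\rho(b,\omega)\big).$$

Summing over $\omega$ gives $\sum_au_b(a)=0$. Choose $\kappa\in(0,1]$ such that $1+\kappa u_b\ge0$ for both players and all $b$. Let $\alpha_w$ be the action that the observed player takes in the audit of window $w$, and put

$$W_b=\frac\theta M\sum_{s=1}^M\prod_{w=s}^M\big(1+\kappa u_b(\alpha_w)\big).$$

Then $W_b\ge0$ and $\mathbb EW_b=\theta$.

When the observed player's base is $b$, the posterior weight of an audit at period $t$ with action $\alpha$ is proportional to $Q(\alpha,\omega^t)/Q(b,\omega^t)$. The columns of $Q$ sum to one, so the expectation of $W_b$ given the observer's signals is

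$$\Psi_b=\frac\theta M\sum_{s=1}^M\prod_{w=s}^M\psi_w,\qquad \psi_w=1+\kappa\,\frac{\sum_{t\in w}(1-\rho(b,\omega^t))}{\sum_{t\in w}1/Q(b,\omega^t)}\ \ge0. \tag{8}$$

The statistic $\Psi_b$ depends only on the signal counts in the windows, so it takes $m^{O(1)}$ values. Choose $\lambda\in[1,2]$ at distance at least $m^{-O(1)}$ from all these values, for both players and all $b$.

The observer *suspects* $b$ if $\Psi_b>\lambda$. He *firmly suspects* $b$ if this would hold whatever his signals in his own audit periods had been.

Now fix $M$ so large that

$$\beta qM\ge2/\gamma,\qquad e^{-\beta q\gamma M/2}<\gamma/6,\qquad (\theta/M)\,2^{\kappa\beta q\gamma M}>2. \tag{9}$$

**Lemma 3.** *Let $L$ be the number of periods of the stage in which $i$ does not play $b$. Given any history before the stage,*

$$\Pr[L>3\gamma T\text{ and }j\text{ does not firmly suspect }b]\le o(1)\,\Pr[L\ge\gamma T].$$

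*Proof.* Condition on the whole history up to the first period in which the count reaches $\lceil\gamma T\rceil$. Let $s$ be the next window, and let $L_w$ be the count in window $w$. By (6) and the Azuma–Hoeffding inequality, with probability $1-o(1)$ the numerator in (8) is at least $\beta L_w-m^{2/3}$ for every $w\ge s$.

Changing one signal changes that numerator by at most one, and the denominator lies in $[m,m/q]$. So, whatever the audited signals are,

$$\psi_w\ge1+\kappa\beta qL_w/m-o(1)\ge(1-o(1))\,2^{\kappa\beta qL_w/m}\qquad(w\ge s).$$

If $L>3\gamma T$, then $\sum_{w\ge s}L_w\ge\gamma T$, because $m\le\gamma T/2$. The last condition in (9) then gives $\Psi_b>2$. ∎

### C. Messages

Players send messages through their actions. Name two actions of each player $0$ and $1$. While one player speaks, the other plays uniformly at random. The strategies below never use the listener's actions or the speaker's signals. By (5), the speaker learns nothing while speaking, and given the speaker's actions the listener's signals are independent.

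A bit can be sent in three ways.

- It is *announced* by repeating it $n^5$ times.
- It is *recorded* by repeating it $n^4$ times. Recorded bits never affect the listener's behavior within the block.
- It is *committed* by drawing $n^2$ bits, called shares, uniformly subject to their sum modulo 2 being the bit, and repeating each share $J$ times. It is later *revealed* by recording all the shares.

For an announced or recorded bit, the listener *hears* $1$ if his signals are strictly more likely under $1$ than under $0$, and hears $0$ otherwise. The probability $e_y$ of mishearing $y$ is $e^{-\Omega(n^5)}$ for an announced bit and $e^{-\Omega(n^4)}$ for a recorded one. Define

$$I_y=\frac{\mathbf 1[y\text{ is heard}]-e_{1-y}}{1-e_0-e_1}. \tag{10}$$

Its expectation is exactly $\mathbf 1[y\text{ is sent}]$, and its value is within $e^{-\Omega(n^4)}$ of $\mathbf 1[y\text{ is heard}]$.

**Lemma 4.** *Suppose that $j$ commits $O(n)$ bits. Observing these commitments changes the conditional expectation of any previously determined variable $Z$ by at most $e^{-\Omega(n^2)}\max|Z|$.*

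*Proof.* Let $P_0,P_1$ be the likelihoods of the $J$ signals from one share, and let $g=(P_0-P_1)/(P_0+P_1)$. Then $|g|\le1-q^J$. Given the bit $y$, the likelihood of all its signals is

$$\Big(1+(-1)^y\prod_{\text{shares}}g\Big)\prod_{\text{shares}}\frac{P_0+P_1}{2}.$$

Thus the likelihood of all the commitments depends on the bits only through a factor $1\pm e^{-\Omega(n^2)}$. Bayes' rule gives the claim. ∎

## V. The Block Strategies

Each speaking step below is carried out by player 1 and then by player 2, before the next step begins.

At the start of the block, player $i$ chooses a *mode*. Under $\sigma_i^-$ her mode is $-$. Under $\sigma_i^+$ it is $-$ with probability $\theta$, and $+$ otherwise. This is the only difference between the two strategies. With mode $-$ coded as the bit $1$, she takes three steps:

- (a) she announces her mode;
- (b) she records the mode she heard;
- (c) she records her own mode.

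Her *view* $z\in\{+,-\}^2$ consists of her own mode and the mode she heard.

There follow $K$ rounds. In round $k$ her base action is $b_i=a_i^k(z)$, with one exception. If her mode is $-$ and she has raised an alarm in an earlier round, she *punishes*: her base is an action attaining $p_j$. The round has five steps.

1. For every $b\in A_i$ she announces a *disclaimer* bit. It equals $1$ if $b\ne b_i$. For $b=b_i$ it equals $1$ with probability $\theta$, independently of everything else.
2. Both players carry out a play stage simultaneously, with their base actions and audits.
3. She commits her *claim*, which lists her base and her $M$ audit periods and audit actions. For every $b\in A_j$ she also commits a bit saying whether she suspects $b$.
4. She reveals her commitments.
5. She records the disclaimers she heard.

She raises an *alarm* if she suspects the expected action $a_j^k(z)$, or heard the disclaimer $1$ for it.

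A claim takes $O(n)$ bits, and we decode every bit string as some valid claim. We identify a claim with the sequence in $A_i^T$ that it describes. The block length is $H=KT+O(n^7)$.

The claims let the opponent compensate a player exactly for her own audits. The commitments keep the second speaker from learning the first speaker's audits before her own claim is fixed. The events of probability $\theta$ give a listener a reason to report bad news.

It remains to construct the functions $\Theta_i^\pm$. Let $b_j$ be $j$'s base in round $k$, and write

$$\varphi_k(c)=\sum_{t=1}^Tf_i(c^t,b_j),\qquad \varphi_k=\varphi_k(c^\circ).$$

Call a strategy of $i$ *regular* if each of her announced and recorded bits is a true repetition of $0$ or of $1$.

An *account* is a function of $j$'s block history and of the bits that $i$ actually recorded. It may use his signals during her announcements only through the bits he heard. It may not use his signals during her recordings or during his own messages, nor his actions as a listener.

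**Lemma 5.** *Suppose there are accounts $\Gamma^\pm$, independent of the coupling and bounded by $e^{O(n^3)}$, with the following properties. Against $\sigma_j^x$, under every coupling,*

$$\mathbb E\Big[\sum_k\varphi_k+\Gamma^x\Big]\le0 \tag{11}$$

*for every regular strategy, with equality for $\sigma_i^+$ and $\sigma_i^-$. Moreover, always*

$$\Gamma^+\le-KT(v_i+\eta),\qquad\Gamma^-\ge-KT(v_i-\eta). \tag{12}$$

*Then the hypotheses of Lemma 1 hold for large $m$.*

*Proof.* We obtain $\Theta_i^x$ from $\Gamma^x$ by three corrections.

*Recorded bits.* Sum $\Gamma^x$ over all possible values of the $O(n^3)$ recorded bits, weighting each by the product of the corresponding factors (10). The result is a function of $j$'s history alone, and it is within $o(1)$ of $\Gamma^x$ evaluated at the bits heard. Given the bits sent, the bits heard are independent of each other and of everything else in the account. So the expectation is unchanged under regular strategies.

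*Stage payoffs.* Since $Q_j$ is invertible, any function of $a_i^t$ has an unbiased estimate based on $\omega_j^t$. For every period add the estimate of

$$\mathbf 1[t\text{ is in a play stage}]\,f_i(a_i^t,b_j)-\delta^{t-1}f_i(a_i^t,a_j^t).$$

In expectation, this replaces the discounted sum in (2) by $\sum_k\varphi_k$, for every strategy. The correction has total size $O(n^7)+O((1-\delta)H^2)$.

*Irregular messages.* For each announced or recorded bit of $i$, let $V$ count the actions outside $\{0,1\}$ and the changes between consecutive actions. Thus $V=0$ for a true repetition, and $V\ge1$ otherwise. Each summand of $V$ involves at most two periods, so it has a bounded unbiased estimate obtained from $Q_j^{-1}\otimes Q_j^{-1}$. Subtract all these estimates. Their total size is $O(n^7)$.

We check that irregular strategies now gain nothing. Modify a strategy at one bit as follows. Player $i$ draws her string of actions as before, simulating her uninformative signals. If the string is irregular and would be heard as $1$ with probability $p$, she instead sends $1$ with probability $p$ and $0$ otherwise. She then continues as if she had sent the string drawn.

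The law of the bit heard changes by $e^{-\Omega(n^4)}$, and $j$'s behavior and the corrected account depend on the string only through that bit. So the other terms change in expectation by $e^{O(n^3)-\Omega(n^4)}<1$, while she saves $V\ge1$. Doing this for every bit reduces (2) to (11).

Finally, (3) follows from (12) by taking first $m$ large and then $\delta$ close to one. ∎

One more fact about commitments is used in both accounts. Define the *committed value* of a share of $i$ to be $1$ if she played $1$ in more than half of its $J$ periods, and $0$ otherwise. These values are fixed in step 3.

Let $B_k^-$ be the product of $\rho(\text{revealed share},\omega_j^t)$ over all her commitment periods in round $k$. Let $B_k^+$ be the corresponding product of $2-\rho$. Both are at most $e^{O(n^3)}$. The signals in these periods are used nowhere else. So, given everything else,

$$\mathbb EB_k^\pm=(1\pm\beta)^{X_k}, \tag{13}$$

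where $X_k$ counts the commitment periods in which her action differs from the revealed share. Under $\sigma_i^\pm$ we have $X_k=0$. If some revealed share differs from its committed value, then $X_k\ge J/2$.

Let $\mathcal F'$ consist of $\mathcal F$ and everything that $i$ observes and does until her commitments in the round are complete. Lemma 4 compares expectations given $\mathcal F'$ with expectations given $\mathcal F$.

## VI. Pinning a High Payoff

Let $j$ use $\sigma_j^+$, and let $c_k$ be $i$'s revealed claim in round $k$. Define

$$\Gamma^+=-\sum_{k=1}^K\Big[\varphi_k(c_k)+\gamma T\big(Y_k^+(c_k)-1\big)+\gamma T\big(B_k^+-1\big)\Big]-KT\,F, \tag{14}$$

where $F$ is the sum of the following fines.

**(i)** Consider $j$'s mode bit and, in each round, his disclaimer for his true base. For each such bit $y$, let $y'$ be the bit that $i$ recorded as heard. The fine is $y'+(1-y')\,y/\theta$, minus a constant.

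**(ii)** In each round, let $b$ be $j$'s true base and $y'$ her revealed suspicion bit for $b$. The fine is $\lambda y'+(1-y')W_b$, minus a constant that depends on $b$.

**(iii)** Let $y'$ be the mode bit that $i$ recorded as her own. The fine is $\mathbf 1[j\text{ heard }1-y'\text{ in step (a)}]-e_{y'}$, where $e_{y'}$ is the error probability of her announcement.

**(iv)** The fine is $1$ if some claimed base differs from the base prescribed by her recorded view, her recorded disclaimers and her revealed suspicion bits. Otherwise it is $0$.

In (i) and (ii), the constant is the expectation of the preceding expression when $y'$ is chosen as prescribed. It does not depend on the coupling or on $i$'s actions. It is at most $\theta+e_0+e_1$ in (i), and it equals $\mathbb E\min(\lambda,\Psi_b)\le\theta$ in (ii).

**The bound (12).** Each fine is a nonnegative quantity minus a constant. The constants add up to at most $(2K+1)\theta+o(1)=\eta/4+o(1)$. If one of the nonnegative quantities is at least one, it contributes at most $-KT\le-KT(v_i+2\eta)$ to (14).

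Suppose instead that all of them are below one. By (i), $j$'s mode is $+$, so he never punishes. By (i) and (iii), $i$'s recorded view equals his view $z$. By (i) and (ii), her messages show no alarm. By (iv), her claimed bases are therefore $a_i^k(z)$, and (4) gives

$$\sum_k\varphi_k(c_k)\ge KT(v_i+2\eta)-KM.$$

Since $Y^+$ and $B^+$ are nonnegative, in both cases

$$\Gamma^+\le-KT\big(v_i+2\eta-2\gamma-\eta/4-o(1)\big)\le-KT(v_i+\eta).$$

**The incentive condition (11).** Apart from the terms containing $B_k^+$, the quantity $\sum_k\varphi_k+\Gamma^+$ is bounded in absolute value by $CT$, where $C$ does not depend on $J$ or $m$. Choose $J$ such that

$$\gamma\big((1+\beta)^{J/2}-1\big)\ge2C.$$

By (13), the expectation can only increase if we delete the $B_k^+$ terms and replace revealed values by committed values. It is unchanged under $\sigma_i^\pm$. We now treat the remaining terms one at a time.

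*Claims.* In round $k$, let

$$Z(c)=\varphi_k-\varphi_k(c)-\gamma T\big(Y_k^+(c)-1\big).$$

Then $\mathbb E[Z(c^\circ)\mid\mathcal F]=0$. For $c\ne c^\circ$, (7) and (9) give

$$\mathbb E[Z(c)-Z(c^\circ)\mid\mathcal F]\le N(c)-2N(c)\le-1.$$

Since $Z=O(m)$, Lemma 4 shows that this expectation remains negative given $\mathcal F'$. Hence the committed claim $c$ satisfies $\mathbb EZ(c)\le\mathbb EZ(c^\circ)=0$, with equality for a truthful claim.

*Fine (i).* For a disclaimer, condition on $j$'s base. The bit $y$ equals $1$ with probability $\theta$, and nothing else that $j$ does before $i$ records $y'$ depends on it. Let $P_0,P_1$ be the likelihoods of her signals during its announcement. Her posterior expectation of $y/\theta$ is

$$\frac{P_1}{(1-\theta)P_0+\theta P_1},$$

which exceeds one exactly when $P_1>P_0$. So recording what she heard minimizes the expected fine, and the minimum is zero.

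*Fine (ii).* We have $\mathbb E[W_b\mid\mathcal F]=\Psi_b$, and $|\Psi_b-\lambda|\ge m^{-O(1)}$. By Lemma 4, $\mathbb E[W_b\mid\mathcal F']$ lies on the same side of $\lambda$ as $\Psi_b$. So the prescribed suspicion bit minimizes the expected fine, and the minimum is zero.

*Fine (iii).* If she always records the mode she announced, the expected fine is zero. When she records it, her only information about what $j$ heard comes from the one bit he recorded in step (b). That bit carries a likelihood ratio of at most $q^{-n^4}$, while the prior probability of mishearing is $e^{-\Omega(n^5)}$. Her posterior probability of having been misheard is thus $o(1)$ after every history. Recording the other mode therefore raises the expected fine.

*Fine (iv).* This fine is nonnegative, and it vanishes under $\sigma_i^\pm$.

Together these prove (11) for $x=+$.

## VII. Pinning a Low Payoff

Let $j$ use $\sigma_j^-$, and let $z$ be his view, so that $z_j=-$. Large fines are now excluded by (12). Player $j$ instead pays a prize that false claims put at risk. For a *ceiling* $\ell$ and a sequence $c$, put

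$$\Pi_k(\ell,c)=-\ell+\big(\ell-\varphi_k(c)\big)\,Y_k^-(c)\,B_k^-. \tag{15}$$

The account $\Gamma^-$ has one term for each round. If $j$ is punishing in round $k$, the term is $\Pi_k\big(T(p_i+4\gamma),c_k\big)$.

Otherwise let $b^*=a_i^k(z)$ be the base he expects, and let $f^*=f_i(a^k(z))$. The term is

$$I_1\,\Pi_k(\ell_1,c_k)+I_0\,\Pi_k(\ell_0,c_k^*). \tag{16}$$

Here $I_0,I_1$ are the weights (10) for $i$'s disclaimer of $b^*$. The sequence $c_k^*$ is her revealed claim with its base replaced by $b^*$. The ceilings are

$$\ell_1=T(f^*+4\gamma+1),\qquad \ell_0=T\big(f^*+4\gamma+\mathbf 1[j\text{ firmly suspects }b^*]\big).$$

No ceiling depends on the audited signals of its round. Also $\varphi_k(c_k^*)\le Tf^*+M$. Hence, for large $m$, each of the three pairs $(\ell,c)$ satisfies

$$\gamma T\le\ell-\varphi_k(c)\le3T. \tag{17}$$

**The bound (12).** By (17), $\Pi_k(\ell,c)\ge-\ell$. The term (16) is within $o(1)$ of the payment that corresponds to the disclaimer heard. That payment's ceiling contains the extra $T$ only if $j$ raises an alarm. He punishes from the next round on, so this happens at most once. By (4),

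$$\Gamma^-\ge-KT(v_i-2\eta+4\gamma)-T-o(1)\ge-KT(v_i-\eta).$$

**The incentive condition (11).** We treat each round separately. Player $j$ makes no use of the disclaimer he heard before step 5. Given the disclaimer sent, the weights $I_0,I_1$ are therefore independent of the two payments in (16). In expectation we may replace (16) by the payment selected by the disclaimer sent. This selection is made before the play stage.

Enlarge $J$, if necessary, so that

$$3\,(3/2)^M(1-\beta)^{J/2}\le\gamma\,2^{-M}.$$

Recall that $2^{-M}\le Y^-\le(3/2)^M$. By (13) and (17), the expectation can only increase if we replace $B_k^-$ by one and the revealed claim by the committed claim. It is unchanged under $\sigma_i^\pm$.

Let $c$ be the resulting sequence and $\ell$ the selected ceiling. It remains to study

$$\begin{aligned}
Z(c)&=\varphi_k-\ell+\big(\ell-\varphi_k(c)\big)Y_k^-(c)\\
&=\big(\varphi_k-\varphi_k(c)\big)Y_k^-(c)-(\ell-\varphi_k)\big(1-Y_k^-(c)\big).
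\end{aligned}\tag{18}$$

Given $\mathcal F$, the audit periods and the unaudited signals, the ceiling is fixed. By Lemma 2, $Y_k^-(c)$ then has expectation at most one, and exactly one if $c=c^\circ$. Thus $\mathbb E[Z(c^\circ)\mid\mathcal F]=0$.

Under $\sigma_i^\pm$, player $i$ claims truthfully, and she sends the disclaimer $0$ for $b^*$ only when $b^*$ is her base. So $c=c^\circ$, and equality holds in (11).

For a general regular strategy, let $L$ count the periods of the stage in which $i$ does not play $b^*$. Let $\mathcal E$ be the event that the payment with ceiling $\ell_0$ is selected and $L\ge\gamma T$. This event is determined by $\mathcal F$.

*Outside $\mathcal E$.* Here $\ell-\varphi_k\ge\gamma T$ always. For $c\ne c^\circ$, write $N=N(c)$. The second line of (18), together with (7) and (9), gives

$$\mathbb E[Z(c)\mid\mathcal F]\le(N+\gamma T)\,e^{-2N/(\gamma T)}-\gamma T\le-\gamma T\big(1-e^{-N/(\gamma T)}\big)\le-\tfrac12.$$

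By Lemma 4, $\mathbb E[Z(c)-Z(c^\circ)\mid\mathcal F']<0$. Hence, for the committed claim,

$$\mathbb E[Z(c);\mathcal E^c]\le\mathbb E[Z(c^\circ);\mathcal E^c]=0.$$

*On $\mathcal E$.* The sequence $c$ differs from $b^*$ in at most $M$ periods, so $N(c)\ge L-M\ge\gamma T/2$. By (7), (9) and Lemma 4,

$$\mathbb E[Y_k^-(c)\mid\mathcal F']\le\gamma/6.$$

By (17), the last term in the first line of (18) therefore has conditional expectation at most $\gamma T/2$.

Since $\varphi_k\le Tf^*+L$, we have $\varphi_k-\ell\le-\gamma T$, unless $L>3\gamma T$ and $j$ does not firmly suspect $b^*$. In that case $\varphi_k-\ell\le T$. Lemma 3 now yields

$$\mathbb E[Z(c);\mathcal E]\le\big(\gamma T/2-\gamma T+2T\,o(1)\big)\Pr[\mathcal E]\le0.$$

This proves (11) for $x=-$. Both accounts are bounded by $e^{O(n^3)}$ and do not depend on the coupling, so Lemmas 5 and 1 complete the proof of the theorem. ∎

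## VIII. Conclusion and Discussion

Under noise, memory-one pinning is confined to the range (1). We have shown that pinning over audited blocks removes this restriction from equilibrium payoffs and still uses only the individual error rates. This answers the closing question of [2] in the sense of the Corollary: mutual cooperation can be made arbitrarily frequent in an exact equilibrium.

In the prisoner's dilemma, each player can guarantee $P_E$ by defecting. The payoffs obtained here are therefore dense in the set of all feasible and individually rational payoffs. Knowing the correlation would add nothing to the limit set of equilibrium payoffs. Since the same strategies work for every coupling, they also remain an equilibrium when the players hold different beliefs about it.

The result has limits. The confusion matrices must be known exactly. The errors must be independent across periods, and the audits rely on (5), which can fail when the correlation itself depends on the actions. We reach only the pure minmax levels, because a long mixed punishment cannot be described by a short claim. The strategies use a common clock and fixed speaking roles. We have not estimated $\delta_0$, and we make no claim of evolutionary stability.

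Games with more players raise a further question. A player's signal about a third party may reveal her auditor's error, so several players would have to randomize together without her knowing when. Whether a correlation-free folk theorem holds in that setting remains open.
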